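# One Random Draw Makes Bayesian Safety Certificates Frequentist for Matched Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based control with Gaussian process (GP) dynamics is known to be safe for a fixed function in a reproducing kernel Hilbert space (RKHS) once some sample is uniformly close to that function. The resulting sample bounds are super-polynomial in the inverse tolerance, and the remaining error is propagated with Lipschitz constants. We remove both costs for matched uncertainty, which enters where the input does. One random function is drawn and added to the input, and the controller treats the result as its plant.

If the unknown function depends only on the state and has norm at most $B$, and the draw has covariance $B^2k$, then every closed-loop event of Bayesian probability $p$ has true probability at most $\Phi(\Phi^{-1}(p)+1)$. True probabilities include the draw. This holds for discontinuous dynamics, with online learning, and over an infinite horizon. For known noise laws, it gives a 99% reachable set from 2300 rollouts and a recursively feasible predictive controller without state constraint tightening. For Gaussian noise, it gives online error bounds without an information-gain term.

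A nonlinear version covers input-dependent uncertainty of Matérn smoothness $\nu>1$ with relative gain error below one, with larger constants that remain independent of the horizon. Matching cannot be dropped: with one step of input delay, such a transfer over $T$ steps costs a factor $\exp(\Theta(T^{d/(2\nu+2d)}))$ for a Matérn kernel in dimension $d$.

*Keywords:* Gaussian processes, Non-linear predictive control, Randomized methods, Scenario approach, Learning theory

## 1 Introduction

GP regression is a standard way to learn the unknown part of a dynamical system together with its uncertainty. Guarantees for the resulting controllers rest on one of two assumptions. The *Bayesian* assumption is that the unknown function was drawn from the GP prior [2]. The *frequentist* assumption is that it is a fixed function of bounded RKHS norm [3, 4]. A guarantee of the first kind does not by itself cover such a function, because an infinite-dimensional RKHS has prior probability zero [5].

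The difference matters most in model predictive control (MPC), where uncertainty must be propagated over many steps. Moment approximations [6] carry no guarantee. Robust methods [7, 8] propagate pointwise error bounds step by step. They need Lipschitz or contraction properties, and they allow the model error to change at every step.

*Sampling* respects the time-invariance of the error. Under the Bayesian assumption the true trajectory is one more scenario, and moderate sample sizes suffice [9, 10, 11]. Prajapat et al. [1] obtained a frequentist guarantee by drawing samples until one is uniformly $\epsilon$-close to the truth. Their sample size is approximately
$$e^{C_D+\phi(\epsilon)}\log(2/\delta),$$
where $C_D$ depends on the data and the small-ball exponent $\phi(\epsilon)$ is bounded by $C\epsilon^{-d/\nu}$ for Matérn kernels. Constraints are then tightened by a multiple of $\sum_iL^i$, where $L$ is a Lipschitz constant. The recent extension to safe reinforcement learning [12] uses the same small-ball bound. Exponential lower bounds for other forms of sampling-based reachability appear in [13].

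In this work, we make the true plant resemble a sample. We draw a single function, called the *mask*, place it between the controller and the actuator, and hide it from the controller. For matched uncertainty, the law of the masked plant differs from the prior by a shift of bounded size. Our contributions are as follows.

**Transfer of Bayesian guarantees.** For matched, state-dependent uncertainty, every Bayesian guarantee for the masked loop becomes a frequentist one. The price is explicit and does not depend on the kernel, dimension, horizon, dynamics or amount of data (Theorem 1). An infinite composition of random maps gives a horizon-free transfer for input-dependent uncertainty, under smoothness and gain conditions (Theorem 2). With one step of input delay, no horizon-free transfer exists, and we determine the exponent (Theorem 3). (Section 3)

**Sampling-based reachable set.** For known noise laws, we obtain reachable sets with no tolerance $\epsilon$ and no Lipschitz constant. For state-dependent uncertainty and Gaussian noise, we also obtain online error bounds whose scaling grows like $\sqrt{\log t}$. (Section 4)

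**Closed-loop guarantees.** Given exact posterior samples, we construct an MPC scheme that learns online, stays feasible with certainty once started, and satisfies the constraints jointly in time with high probability. (Section 5)

The Gaussian inequality we use is known [14]. It underlies differential privacy for functions [15] and randomized smoothing [16]. The closest use in control is policy smoothing [17], which adds independent noise at each step and certifies perturbations of bounded total energy. A persistent model error has energy proportional to the horizon, whereas a time-invariant mask pays for it only once. Random prior functions have been used for exploration [19]. Theorem 2 is related to Shavgulidze's quasi-invariant measures on diffeomorphism groups [20], and its proof uses a smoothing iteration in the style of Moser [21].

The result of [1] needs neither matching nor a known noise law, so ours does not contain it. The pendulum of [1] is matched, while its car model is not.

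*Notation:* $\Phi$ is the standard normal distribution function, and
$$\Psi_b(p):=\Phi(\Phi^{-1}(p)+b).$$
We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm, $\mathcal B_\epsilon$ for the centered ball of radius $\epsilon$, and $\ominus$ for the Pontryagin difference. All sets, maps and decision rules are measurable.

## 2 Problem statement

Consider the system
$$x_{t+1}=F(x_t,a_t,w'_t),\qquad a_t=u_t+g^\star(x_t,u_t)+w_t, \tag{1}$$
with state $x_t\in\mathbb R^{n_x}$ and input $u_t\in\mathbb R^m$. The map $F$ is known and need not be continuous. The function $g^\star$ is fixed and unknown. The initial state and all noise variables $w_t,w'_t$ are mutually independent. We measure $x_t$ and, after each step, the effective input $a_t$.

The uncertainty is *matched* because $u_t$ and $g^\star$ act only through their sum. An example is $x_{t+1}=f(x_t)+B_d\,a_t$ with $B_d$ of full column rank. The system may be underactuated, unstable or uncontrollable.

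**Gaussian process.** Let $k$ be a continuous kernel whose GP has continuous sample paths. Vector-valued GPs have independent components. Their RKHS $\mathcal H_k$ carries the norm $\|g\|_k^2=\sum_i\|g_i\|_k^2$.

**Assumption 1 (State-dependent uncertainty).** The function $g^\star$ depends only on $x$, and $\|g^\star\|_k\le B$.

Input dependence is treated in Section 3.2.

**Masked plant.** A mask is a random continuous function $\xi$, drawn once and independently of everything else. The controller issues a command $v_t$, and the applied input is $u_t=v_t+\xi(x_t,v_t)$. Then
$$a_t=v_t+g(x_t,v_t)+w_t,\qquad g(x,v):=\xi(x,v)+g^\star\big(x,v+\xi(x,v)\big). \tag{2}$$
A *controller* is any rule that computes $v_t$ from the record $(x_0,v_0,a_0,\dots,x_t)$ and a private random seed. It may learn $g$ online. It does not see $\xi$ or $u_t$.

Let $\omega$ collect the initial state, the noise and all random seeds other than the mask. The record is a function of $(g,\omega)$, and an *event* is a set of such pairs. We compare two laws, in both of which $g$ and $\omega$ are independent:

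- Under the true law $\Pr^\star$, the function $g$ is given by (2).
- Under the Bayesian law $\Pr^{\mathrm B}$, the function $g$ has the law of $\xi$, which we call the prior.

The Bayesian law does not involve $g^\star$. It can be simulated when the laws of the noise and the initial state are known.

**Objective.** Given $\delta\in(0,1)$, we seek a mask and a number $p>0$ such that, for every admissible $g^\star$ and every event $E$,
$$\Pr{}^{\mathrm B}(E)\le p\quad\Longrightarrow\quad\Pr{}^\star(E)\le\delta. \tag{3}$$
We call such a $p$ a *transfer level* for $\delta$. As in [1], the guarantee holds for each fixed $g^\star$ and includes the randomness of the algorithm.

## 3 Masking to treat epistemic uncertainty

The question studied here is:

> *How small must the Bayesian probability of failure be for the true plant to fail with probability at most $\delta$?*

### 3.1 State-dependent uncertainty

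We use the following form of the Gaussian shift inequality. For finite sequences it appears in [17, 18]. Appendix A gives a proof.

**Lemma 1.** *Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussian vectors of finite dimension, independent of $\omega$. Let each $\eta_j$ be a function of $(\omega,\zeta_0,\dots,\zeta_{j-1})$, with $\sum_j|\eta_j|^2\le b^2$ for every outcome. Then, for every set $A$,*
$$\Pr\big((\zeta+\eta,\omega)\in A\big)\le\Psi_b\Big(\Pr\big((\zeta,\omega)\in A\big)\Big).$$
*Moreover, $\Psi_b(p)\le(p\,e^{b^2})^{1/2}$.*

**Theorem 1 (Transfer).** *Let Assumption 1 hold, let $s>0$, and apply $u_t=v_t+\xi(x_t)$ with $\xi\sim\mathcal{GP}(0,s^2k)$. For every $F$, every noise law, every controller and every event $E$,*
$$\Pr{}^\star(E)\le\Psi_{B/s}\big(\Pr{}^{\mathrm B}(E)\big). \tag{4}$$
*Hence $p=\Phi(\Phi^{-1}(\delta)-B/s)$ is a transfer level for $\delta$.*

*Proof.* Let $(\psi_j)$ be an orthonormal basis of $\mathcal H_k$. We may write $\xi=s\sum_j\zeta_j\psi_j$, where the $\zeta_j$ are independent standard normal variables and the series converges almost surely, uniformly on compact sets [24, Theorem 3.5.1]. By (2),
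$$g=\xi+g^\star=s\sum_j(\zeta_j+\eta_j)\psi_j,\qquad \eta_j=\langle g^\star,\psi_j\rangle_k/s.$$
Thus $g$ is the same function of $\zeta+\eta$ under $\Pr^\star$ as it is of $\zeta$ under $\Pr^{\mathrm B}$. Since $\sum_j\eta_j^2\le B^2/s^2$, Lemma 1 gives (4). ∎

With $s=B$, the frequentist guarantee costs one additional standard deviation in the normal quantile. For $\delta=0.01$ this gives $p\approx4.4\cdot10^{-4}$. Events may involve the whole infinite trajectory. Since $\Psi_b(0)=0$, almost-sure Bayesian statements hold for every $g^\star\in\mathcal H_k$, even when no norm bound is known.

Inequality (4) is sharp. For $m=1$, equality holds when $g^\star=Bk(\cdot,z)/\sqrt{k(z,z)}$ and $E=\{g(z)\ge y\}$. The GP mask also has the least possible covariance, as the next result shows. Its proof is in Appendix A.

**Proposition 1.** *Let $m=1$. Suppose that an additive mask $\xi$ satisfies (4) with $B=\|g^\star\|_k$ for every $g^\star\in\mathcal H_k$. Then, for all finite collections of points $z_i$ and weights $\alpha_i$,*
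$$\operatorname{Var}\sum_i\alpha_i\xi(z_i)\ge s^2\sum_{i,j}\alpha_i\alpha_jk(z_i,z_j).$$

**Remark 1 (Offline data).** Suppose that data $y_i=g^\star(z_i)+w_i$ were collected at points chosen independently of the noise. The masked labels $y_i+\xi(z_i)$ equal $g(z_i)+w_i$, so they may be added to the record. Theorem 1 is unchanged, however large the data set is.

Adaptively collected offline data can instead be absorbed into the prior. For the posterior $(\mu,k_D)$, [1, Lemma 2] gives $\|g^\star-\mu\|_{k_D}\le\sqrt{2C_D}$ with high probability under sub-Gaussian noise. On that event, Theorem 1 applies to $u=v-\mu(x)+\xi(x)$, with kernel $k_D$ and $B=\sqrt{2C_D}$.

### 3.2 Input-dependent uncertainty

If $g^\star$ depends on $u$, the preceding proof fails. The difference $g-\xi$ in (2) then depends on the mask and is generally as rough as the mask, so it is not an RKHS shift. We restore the argument by composing random maps at finer and finer scales.

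Let $d=n_x+m$ and $r=\nu+d/2$. The Sobolev space $H^r$ is the RKHS of the Matérn kernel of smoothness $\nu$, up to equivalence of norms [5].

**Assumption 2 (Input-dependent uncertainty).** The function $g^\star:\mathbb R^d\to\mathbb R^m$ is $2\pi$-periodic in each variable. For known $\nu>1$, $B$ and $\rho<1$, it satisfies $\|g^\star\|_{H^r}\le B$ and $\|\partial_ug^\star\|_\infty\le\rho$.

The bound on $\partial_ug^\star$ says that the input retains its authority. Periodicity is no restriction for safety with bounded constraint sets. One can multiply $g^\star$ by a slowly varying cutoff that equals one on the constraint set, extend it periodically, and rescale. This changes $B$ and $\rho$, but keeps $\rho<1$ and leaves trajectories unchanged up to their first violation.

Fix scales $h_j=h_0M^{-j}$ with $h_0\le1$ and $M\ge2$. Let $V_j$ be the space of $\mathbb R^m$-valued trigonometric polynomials whose frequencies are at most $1/h_j$ in absolute value in each coordinate. Draw independent standard Gaussian vectors $\zeta_j$ in $(V_j,L^2)$ and put
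$$\xi_j=s\,h_j^r\,\zeta_j.$$
The sum of these blocks is a GP whose spectrum is comparable to the Matérn spectrum. The mask will be their composition.

For a function $\theta$, define $\Theta[\theta](x,v)=(x,v+\theta(x,v))$. For a sequence $(\theta_j)$, define
$$c_0=0,\qquad c_{j+1}=\theta_j+c_j\circ\Theta[\theta_j], \tag{5}$$
so that $\Theta[c_{j+1}]=\Theta[\theta_0]\circ\dots\circ\Theta[\theta_j]$. Let $\mathcal C((\theta_j))$ be the uniform limit of $c_j$ if it exists, and zero otherwise. The mask is $\xi=\mathcal C((\xi_j))$.

**Theorem 2 (Transfer with input dependence).** *There are $h_0$, $M$ and $C_0$, depending only on $\nu,d,B,\rho$, such that the following holds under Assumption 2. For every $s>0$, every $F$, every noise law, every controller and every event $E$,*
$$\Pr{}^\star(E)\le\Psi_b\big(\Pr{}^{\mathrm B}(E)\big)+C_0e^{-1/(C_0s^2)},\qquad b=C_0\|g^\star\|_{H^r}/s. \tag{6}$$
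*In particular, a suitable $s$ gives the transfer level $p=(\delta/C_1)^{C_1}$, where $C_1$ depends only on $\nu,d,B,\rho$.*

The proof is in Appendix B. It shows that composing the mask with the true plant amounts to shifting each block $\xi_j$ by a function of the coarser blocks, to which Lemma 1 applies.

The prior in Theorem 2 is not Gaussian, and its constants are large and not optimized. The theorem establishes that unknown, non-affine input dependence does not prevent a horizon-free transfer.

### 3.3 The cost of unmatched uncertainty

Both masks react to the current state before the uncertainty acts. To see that this is essential, let $m=1$ and consider
$$a_t=u_{t-1}+g^\star(x_t)+w_t,\qquad x_t\ \text{i.i.d. uniform on }[0,1]^d,\qquad w_t\sim\mathcal N(0,\lambda^2), \tag{7}$$
with $\lambda>0$ and $u_{-1}=0$. Without the delay, this is an instance of (1).

**Theorem 3 (One step of delay).** *Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$, let $B,\bar u>0$, and put $\Gamma_T=T^{d/(2\nu+2d)}$. There are $c,C>0$, depending only on $k,B,\lambda,\bar u$, such that the following holds for $T\ge C$.*

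*(a) For every law $Q$ on trajectories $(x_t,a_t)_{t<T}$, there are a set $E$ with $Q(E)\le e^{-c\Gamma_T}$ and a function $g^\star$ with $\|g^\star\|_k\le B$ such that the trajectory of (7) lies in $E$ with probability at least $3/4$. This holds for every causal randomized input with $\mathbb Eu_t^2\le\bar u^2$.*

*(b) There is a prior for which, without any mask, implication (3) holds with $p=\delta^2e^{-C\Gamma_T}$ for every $\|g^\star\|_k\le B$, every controller and every set of trajectories of length $T$.*

The proof is in Appendix C. By (a), $N$ simulations all miss $E$ with probability at least $1-Ne^{-c\Gamma_T}$, although the plant usually enters it. This applies to every sampling law chosen without knowledge of the failure set, Gaussian or not. The same proof covers the undelayed plant under an open-loop input, so matching without a mask is not enough either.

## 4 Sampling-based reachable set

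From now on the noise laws are known, and $p$ is a transfer level for $\delta$. The *posterior* is the conditional law of $g$ under $\Pr^{\mathrm B}$ given the record. A *scenario* consists of a posterior sample and an independent future noise sequence.

For the mask of Theorem 1 with Gaussian or zero noise $w_t$, the posterior is the usual GP posterior, and scenarios can be generated by forward sampling [10]. In other cases, exact posterior sampling is a separate computational task that we do not address.

**Corollary 1 (Reachable set).** *Fix a time and a controller. Using the record, choose real-valued functions $\varphi_1,\dots,\varphi_J$ of the future trajectory. Simulate the controller on $N\ge J/p$ fresh independent scenarios, obtaining trajectories $\boldsymbol x^1,\dots,\boldsymbol x^N$. With probability at least $1-\delta$, the true trajectory under this controller belongs to*
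$$\mathcal R=\Big\{\boldsymbol x:\ \varphi_j(\boldsymbol x)\le\max_n\varphi_j(\boldsymbol x^n)\ \text{for all }j\Big\}.$$

*Proof.* Under $\Pr^{\mathrm B}$, given the record and the controller's seed, the actual trajectory and the $N$ simulations are independent and identically distributed. The actual value of $\varphi_j$ is therefore strictly the largest with probability at most $1/(N+1)$. Sum over $j$ and apply (3). ∎

For example, take $J=1$ and $\varphi_1(\boldsymbol x)=\sup_t|W_t(x_t-\bar x_t)|$, with any nominal trajectory $\bar x_t$ and weights $W_t$. Under Assumption 1 with $s=B$, $N=2300$ rollouts then give a tube with 99% coverage. This number is the same for every kernel, dimension and horizon, and it covers both model error and noise. Taking $\varphi_1$ to be the largest constraint violation certifies a complete controller, including one designed heuristically.

The mask need not appear as a large disturbance, because a learning controller cancels it together with $g^\star$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of $g$ at time $t$. Consider a compensating controller $v_t=\kappa_t-\mu_t(x_t)$, where $\kappa_t$ is any function of the record. Its applied input is
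$$u_t=\kappa_t-\hat g_t(x_t),\qquad \hat g_t:=\mu_t-\xi.$$
By linearity of GP regression, $\hat g_t$ is the ordinary GP estimate of $g^\star$ from the *unmasked* data, with prior mean $-\xi$. For these controllers, masking amounts to drawing the prior mean at random.

**Corollary 2 (Online error bound).** *In the setting of Theorem 1, let $w_t\sim\mathcal N(0,\lambda^2I)$ with $\lambda>0$. For every controller, with probability at least $1-\delta$,*
$$|g_i^\star(x_t)-\hat g_{t,i}(x_t)|\le\sqrt{2\log\frac{m(t+1)(t+2)}p}\ \sigma_t(x_t)\qquad\text{for all }t\ge0\text{ and all }i.$$

*Proof.* We have $g^\star-\hat g_t=g-\mu_t$, so failure of the bound is an event in the sense of Section 2. Under $\Pr^{\mathrm B}$, given the record, each component of $g(x_t)-\mu_t(x_t)$ has law $\mathcal N(0,\sigma_t^2(x_t))$. It exceeds $\beta\sigma_t(x_t)$ in absolute value with probability at most $e^{-\beta^2/2}$. For the stated thresholds, these probabilities sum to at most $p$. Apply (3). ∎

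The standard frequentist bound [3] contains the square root of the information gain, which can grow polynomially in $t$ for Matérn kernels. Lattimore [22] showed, in a continuous-time model, that such a term is unavoidable for least squares under general adaptive designs. Corollary 2 avoids it because the visited states depend on the data only through their masked values.

## 5 Model predictive control

We now enforce $(x_t,u_t)\in\mathcal X\times\mathcal U$ for all $t<T$, where $T\le\infty$, while replanning and learning at every step.

### 5.1 MPC formulation

The controller does not see $u_t$, so the input constraint needs a margin. Suppose that $|g^\star(x,u)-g_0(x)|\le\bar g(x)$ for known functions $g_0,\bar g$ that do not depend on the mask or the record. Assumption 1 gives $g_0=0$ and $\bar g(x)=B\sqrt{k(x,x)}$, and separate offline data can give a narrower band. We impose
$$x_t\in\mathcal X,\qquad v_t+g(x_t,v_t)-g_0(x_t)\in\mathcal U\ominus\mathcal B_{\bar g(x_t)}. \tag{8}$$
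Since $v_t+g(x_t,v_t)=u_t+g^\star(x_t,u_t)$, condition (8) implies the original constraints. The margin does not grow along the horizon, but it also does not shrink with the masked data.

A *plan* is a sequence of feedback laws for the command. At time $t$, a plan is checked on a scenario by a *test*. We require that passing the test implies two properties:

1. The first step of the rollout satisfies (8).
2. The same plan passes the test at time $t+1$, from the successor state and on the remainder of the same scenario.

For finite $T$, one can test (8) until the end of the task. With bounded noise, one can instead use terminal ingredients as in [1]. That test checks (8) for $H$ steps and requires the final state to lie in a set that is admissible and robustly invariant for this sample under the plan's terminal law.

At time $t$, choose a set $\mathcal P_t$ of at most $K$ candidate plans, and then draw $N_t$ independent scenarios. For $t\ge1$, let $\mathcal N_t$ index the scenarios on which the previous plan $\pi_{t-1}$ passes. Solve
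$$\begin{aligned}\min_{\pi\in\mathcal P_t\cup\{\pi_{t-1}\}}\quad&\sum_{n\in\mathcal N_t}\operatorname{cost}(\pi;\text{scenario }n)\\ \text{s.t.}\quad&\pi\text{ passes the test on scenario }n\text{ for all }n\in\mathcal N_t.\end{aligned}\tag{9}$$
Apply the first command of the resulting plan $\pi_t$ through the mask, and update the posterior. At $t=0$ there is no previous plan and all scenarios are kept. The loop is started only if (9) is then feasible.

Removing samples to preserve feasibility follows [1], although here no particular sample has to survive. Comparing the risks of successive plans is related to [23].

### 5.2 Closed-loop safety guarantees

**Theorem 4 (Safety and recursive feasibility).** *Let $p$ be a transfer level for $\delta$, and suppose that scenarios are drawn from the exact posterior. Choose*
$$N_t\ge\frac{1+\log K}{p_t},\qquad\text{where }\sum_{t<T}p_t\le p.$$
*If (9) is feasible at $t=0$, it is feasible at all later times. Moreover,*
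$$\Pr{}^\star\big(\text{the loop is started and }(x_t,u_t)\notin\mathcal X\times\mathcal U\text{ for some }t<T\big)\le\delta.$$
*Both statements remain true if $\pi_t$ is any feasible plan.*

*Proof.* The previous plan is feasible by the definition of $\mathcal N_t$.

For safety, work under $\Pr^{\mathrm B}$ and condition on everything the controller knows just before sampling at time $t$. The actual function $g$ and the actual future noise form a scenario that is independent of the $N_t$ drawn ones and has the same law.

Let $\varrho_t(\pi)$ be the conditional probability that $\pi_{t-1}$ passes and $\pi$ fails on a scenario. At $t=0$, let it be the probability that $\pi$ fails. Note that $\varrho_t(\pi_{t-1})=0$. A fixed candidate is feasible with probability $(1-\varrho_t(\pi))^{N_t}$. Setting $\varrho_t(\pi_t)=0$ if the loop is not started, a union bound gives
$$\mathbb E\,\varrho_t(\pi_t)\le\int_0^\infty\min\{1,Ke^{-N_t\tau}\}\,d\tau=\frac{1+\log K}{N_t}\le p_t.$$

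Suppose that (8) is violated. By property 1, some applied plan fails its test on the actual scenario. Let $t$ be the first time this happens. If $t\ge1$, property 2 shows that $\pi_{t-1}$ passes at time $t$. For each $t$, the event in question therefore has probability at most $\mathbb E\varrho_t(\pi_t)\le p_t$.

Hence (8) is violated with Bayesian probability at most $p$. Apply (3). ∎

For a task of length $T$, it suffices to use $T(1+\log K)/p$ scenarios per step. If plans have $n_\pi$ parameters stored at fixed precision, then $\log K=\mathcal O(n_\pi)$. If a separate optimizer proposes one plan per step, then $K=1$.

## 6 Conclusion

For matched uncertainty, one hidden random function converts Bayesian guarantees into guarantees for each fixed function in an RKHS ball, at a price independent of the horizon. For state-dependent uncertainty, this removes the small-ball exponent and the Lipschitz tightening from sampling-based control. With Gaussian noise, it also removes the information gain from online error bounds. The transfer survives unknown input dependence under smoothness and gain conditions, but one step of input delay can make it exponentially expensive. Practical constants for Theorem 2, input margins that shrink during learning, and an experimental evaluation remain open.

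## A Gaussian shift proofs

*Proof of Lemma 1.* We may assume $b>0$. The function $\Psi_b$ is continuous on $[0,1]$. It is concave because $\Psi_b'(p)=\exp(-b\Phi^{-1}(p)-b^2/2)$ is decreasing. By Jensen's inequality we may therefore fix $\omega$.

We may also assume that $A$ depends on finitely many blocks, since such sets approximate every measurable set under the sum of the two laws. Keep only these blocks, and append one scalar block whose shift brings $\sum_j|\eta_j|^2$ to exactly $b^2$.

The map $\zeta\mapsto\zeta+\eta$ can be inverted one block at a time. Hence $\eta_j=\bar\eta_j((\zeta+\eta)_{<j})$ for functions $\bar\eta_j$ with $\sum_j|\bar\eta_j|^2=b^2$ everywhere. The density of the shifted law with respect to the original law is
$$e^{S-b^2/2},\qquad S=\sum_j\langle\bar\eta_j(\zeta_{<j}),\zeta_j\rangle.$$
Successive conditioning gives $\mathbb Ee^{\tau S-\tau^2b^2/2}=1$ for all real $\tau$, so $S\sim\mathcal N(0,b^2)$.

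Among sets of probability $p$, the integral of this density is largest on $\{S\ge-b\Phi^{-1}(p)\}$, where it equals $\Psi_b(p)$. The Cauchy–Schwarz inequality bounds the same integral by $(pe^{b^2})^{1/2}$. ∎

*Proof of Proposition 1.* Put $Y=\sum_i\alpha_i\xi(z_i)$ and $\psi=\sum_i\alpha_ik(\cdot,z_i)$, and assume $\|\psi\|_k>0$. Let $G$ be the distribution function of $Y$. Applying (4) to $g^\star=-\tau\psi/\|\psi\|_k^2$ with $\tau>0$ gives
$$G(y+\tau)\le\Psi_{\tau/(s\|\psi\|_k)}(G(y))\qquad\text{for all }y.$$
It follows that $0<G<1$ and that $\Phi^{-1}\circ G$ is Lipschitz with constant $1/(s\|\psi\|_k)$. In particular $G$ is continuous, so $\Phi^{-1}(G(Y))$ is standard normal. Comparing variances gives $1\le\operatorname{Var}(Y)/(s\|\psi\|_k)^2$. ∎

## B Proof for input-dependent uncertainty

Put $R=\|g^\star\|_{H^r}$ and $\bar\nu=(1+\nu)/2$, and fix an integer $q>r$. Constants $C$ may depend on $\nu,d,B,\rho$, but not on $M$, $h_0$ or $j$. We choose $M$ large first and $h_0$ small afterwards.

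### B.1 Auxiliary estimates

For $\ell\in\{2,\infty\}$, define on the torus
$$\|\varphi\|_{j,\ell}=\sum_{|\alpha|\le q}h_j^{|\alpha|}\|\partial^\alpha\varphi\|_{L^\ell}.$$
These norms are nonincreasing in $j$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. Let $P_j$ be the Fourier multiplier $\chi(h_j\,\cdot)$, which maps into $V_j$.

**Lemma 2.** *The following estimates hold for smooth functions, with $j\ge1$ wherever $j-1$ appears.*

*(i) $\|\varphi\psi\|_{j,\ell}\le C\|\varphi\|_{j,\infty}\|\psi\|_{j,\ell}$.*

*(ii) If $\varphi$ has frequencies at most $1/h_j$, then $\|\varphi\|_{j,\ell}+h_j\|D\varphi\|_{j,\ell}\le C\|\varphi\|_{L^\ell}$.*

*(iii) $\|P_j\varphi\|_{L^\ell}\le C\|\varphi\|_{L^\ell}$ and $\|\varphi-P_j\varphi\|_{j,\ell}\le CM^{-q}\|\varphi\|_{j-1,\ell}$.*

*(iv) If $\|D\theta\|_{j,\infty}\le\epsilon$, with $\epsilon$ below a constant depending on $d$ and $q$, then*
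$$\|\varphi\circ\Theta[\theta]\|_{j,\ell}\le(1+C\epsilon)\|\varphi\|_{j,\ell}.$$

*(v) If in addition $\|\theta\|_\infty\le\epsilon h_j$, then*
$$\|\varphi\circ\Theta[\theta]-\varphi\|_{j,\ell}\le C(\epsilon+M^{-q})\|\varphi\|_{j-1,\ell}.$$

*Proof.* Part (i) is the Leibniz rule, and (ii) is Bernstein's inequality.

The operator $P_j$ is convolution with a rescaled Schwartz kernel of integral one whose higher moments vanish. It is therefore bounded, and Taylor's formula gives
$$\|\partial^\alpha(\varphi-P_j\varphi)\|_{L^\ell}\le Ch_j^{q-|\alpha|}\|D^q\varphi\|_{L^\ell}.$$
Since $h_j^q\|D^q\varphi\|_{L^\ell}\le CM^{-q}\|\varphi\|_{j-1,\ell}$, this proves (iii).

For $\tau\in[0,1]$, the map $\Theta[\tau\theta]$ is a diffeomorphism of the torus with Jacobian determinant $1+\mathcal O(\epsilon)$. Composition with it changes $L^\ell$ norms by a factor $1+\mathcal O(\epsilon)$. The chain rule gives, pointwise,
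$$h_j^{|\alpha|}\big|\partial^\alpha(\varphi\circ\Theta[\theta])-(\partial^\alpha\varphi)\circ\Theta[\theta]\big|\le C\epsilon\sum_{|\beta|\le|\alpha|}h_j^{|\beta|}\,|\partial^\beta\varphi|\circ\Theta[\theta].$$
This proves (iv).

For (v), it remains to bound $(\partial^\alpha\varphi)\circ\Theta[\theta]-\partial^\alpha\varphi$ in $L^\ell$. If $|\alpha|<q$, integration over $\tau$ gives the bound $C\epsilon h_j\|D\partial^\alpha\varphi\|_{L^\ell}$. If $|\alpha|=q$, the triangle inequality gives $C\|D^q\varphi\|_{L^\ell}$, which is handled as in (iii). ∎

Put $\gamma_j=(P_j-P_{j-1})g^\star$ for $j\ge1$. The frequencies of $\gamma_j$ have size at least $1/(2h_{j-1})$. Since $\nu>1$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\begin{gathered}\|Dg^\star\|_\infty\le CR,\qquad\|D(g^\star-P_0g^\star)\|_\infty\le CRh_0^{\nu-1},\\ \|\gamma_j\|_\infty\le CRh_{j-1}^\nu,\qquad\sum_{j\ge1}h_{j-1}^{-2r}\|\gamma_j\|_{L^2}^2\le CR^2.\end{gathered}\tag{10}$$

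### B.2 Proof of Theorem 2

We construct shifts $\eta_j\in V_j$ recursively. Let $c_j$ and $\bar c_j$ be defined by (5) from the sequences $(\xi_i)$ and $(\xi_i+\eta_i)$, respectively. Put $\eta_0=P_0g^\star$. For $j\ge1$, put
$$e_j=c_j+(P_{j-1}g^\star)\circ\Theta[c_j]-\bar c_j,\qquad A_j=I+\partial_v\bar c_j,\qquad \eta_j=P_j(A_j^{-1}e_j).$$
We use this definition of $\eta_j$ on the event $G_{j-1}$, where
$$G_j=\{\|\xi_i\|_\infty\le h_i^{\bar\nu}\text{ for all }i\le j\},$$
and we set $\eta_j=0$ outside $G_{j-1}$. Thus $\eta_j$ depends only on $\xi_0,\dots,\xi_{j-1}$. Steps 1 and 3 show that $A_j$ is invertible on $G_{j-1}$.

Write $E_{j,\ell}=\|e_j\|_{j-1,\ell}$ and $\epsilon_i=2^{-i}M^{-q}$. Let $(S_j)$ be the statement
$$\|\xi_i\|_\infty\le\epsilon_ih_i\quad(0\le i\le j),\qquad\|\eta_i\|_\infty\le\epsilon_ih_i\quad(1\le i\le j).$$

**Step 1: Bounds on the compositions.** Assume $(S_{j-1})$. Differentiating (5) and using Lemma 2(i), (ii) and (iv) gives, for $1\le i<j$,
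$$\|Dc_{i+1}\|_{i,\infty}\le(1+C\epsilon_i)\|Dc_i\|_{i-1,\infty}+C\epsilon_i.$$
The same inequality holds for $\bar c_i$. Initially $\|Dc_1\|_{0,\infty}\le CM^{-q}$, and $\|D\bar c_1\|_{0,\infty}\le C$ by (10).

For $M$ large and $h_0$ small, (10) also gives $\|A_1-I\|_\infty\le(1+\rho)/2$. The identity
$$A_{i+1}=\big(A_i\circ\Theta[\xi_i+\eta_i]\big)\big(I+\partial_v(\xi_i+\eta_i)\big)$$
and the summability of $\epsilon_i$ then give $\|A_j^{-1}\|_\infty\le C$. Derivatives of the inverse are bounded using $\partial A_j^{-1}=-A_j^{-1}(\partial A_j)A_j^{-1}$. Altogether,
$$\|Dc_j\|_{j-1,\infty}\le CM^{-q},\qquad\|D\bar c_j\|_{j-1,\infty}+\|A_j^{-1}\|_{j-1,\infty}\le C,\qquad\|\eta_j\|_{j,\ell}\le CE_{j,\ell}. \tag{11}$$

**Step 2: Contraction of the defect.** The first defect is
$$e_1=\int_0^1(\partial_vP_0g^\star)\circ\Theta[\tau\xi_0]\,d\tau\ \xi_0.$$
Under $(S_0)$, Lemma 2 and (10) give
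$$E_{1,\ell}\le CR\|\xi_0\|_\infty. \tag{12}$$
For $j\ge1$, the recursion (5) gives
$$e_{j+1}=\gamma_j\circ\Theta[c_{j+1}]+e_j\circ\Theta[\xi_j]-\int_0^1A_j\circ\Theta[\xi_j+\tau\eta_j]\,d\tau\ \eta_j.$$
By the definition of $\eta_j$, this equals
$$\begin{aligned}&\gamma_j\circ\Theta[c_{j+1}]+\big(e_j\circ\Theta[\xi_j]-e_j\big)+A_j(I-P_j)(A_j^{-1}e_j)\\&\qquad-\int_0^1\big(A_j\circ\Theta[\xi_j+\tau\eta_j]-A_j\big)d\tau\ \eta_j.\end{aligned}$$
Assume $(S_j)$, so that (11) holds at indices $j$ and $j+1$. We bound the four terms with Lemma 2. The first uses (ii) and (iv), the second uses (v), the third uses (i) and (iii), and the fourth uses (i) and (v). The result is
$$E_{j+1,\ell}\le C\|\gamma_j\|_{L^\ell}+CM^{-q}E_{j,\ell}.$$
Since $q>r$, we can fix $M$ so large that $M^{\bar\nu-1}\ge2$ and
$$E_{j+1,\ell}\le C\|\gamma_j\|_{L^\ell}+\tfrac12M^{-r}E_{j,\ell}. \tag{13}$$

**Step 3: $G_j$ implies $(S_j)$.** We have $h_i^{\bar\nu}\le h_0^{\bar\nu-1}2^{-i}h_i$. For small $h_0$, this gives the required bounds on $\xi_i$, and in particular the case $j=0$.

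Suppose that $G_{j-1}$ and $(S_{j-1})$ hold. By (10) and (13), for $1\le i<j$,
$$h_i^{-\bar\nu}E_{i+1,\infty}\le CM^\nu+\tfrac12h_{i-1}^{-\bar\nu}E_{i,\infty}.$$
By (12), $h_0^{-\bar\nu}E_{1,\infty}\le C$. Hence $E_{j,\infty}\le CM^\nu h_{j-1}^{\bar\nu}$, and (11) gives
$$\|\eta_j\|_\infty\le CM^{2\nu}h_j^{\bar\nu}\le CM^{2\nu}h_0^{\bar\nu-1}\,2^{-j}h_j.$$
Fix $h_0$ so small that $CM^{2\nu}h_0^{\bar\nu-1}\le M^{-q}$. This closes the induction.

**Step 4: Size of the shift.** On $G_j$, inequality (13) gives
$$h_j^{-r}E_{j+1,2}\le CM^rh_{j-1}^{-r}\|\gamma_j\|_{L^2}+\tfrac12h_{j-1}^{-r}E_{j,2}.$$
Convolution with the sequence $(2^{-i})_{i\ge0}$ is bounded on square-summable sequences. Combining this with (10), (11) and (12), we obtain for every outcome
$$\sum_{j\ge0}h_j^{-2r}\|\eta_j\|_{L^2}^2\le C_0^2R^2, \tag{14}$$
where $C_0$ may depend on the now fixed $M$ and $h_0$.

**Step 5: Passage to the limit.** On $G_\infty=\bigcap_jG_j$, the Lipschitz constants of $c_j$ and $\bar c_j$ are bounded, and the supremum norms of the blocks are summable. By (5), both sequences converge uniformly. Also $P_jg^\star\to g^\star$ and $e_j\to0$ uniformly. Therefore the masked function in (2) satisfies
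$$g=\mathcal C\big((\xi_j+\eta_j)\big)\qquad\text{on }G_\infty.$$
Apply Lemma 1 to the shifts $\eta_j/(sh_j^r)$. By (14),
$$\Pr{}^\star(E)\le\Psi_{C_0R/s}\big(\Pr{}^{\mathrm B}(E)\big)+\Pr(G_\infty^c).$$

Each component of $\xi_j(z)$ is Gaussian with variance at most $s^2h_j^{2\nu}$. By Bernstein's inequality, $\|\xi_j\|_\infty$ is at most twice its maximum over a grid of $Ch_j^{-d}$ points. Hence
$$\Pr(G_\infty^c)\le\sum_jCh_j^{-d}\exp\Big(-\frac{h_j^{1-\nu}}{Cs^2}\Big)\le C_0e^{-1/(C_0s^2)}$$
for $s\le1$, after enlarging $C_0$. For $s>1$, the last expression is at least one if $C_0\ge e$. This proves (6).

Finally, choose $s^{-2}=C_0\log(2C_0/\delta)$, so that the second term of (6) equals $\delta/2$. By the last bound of Lemma 1, the first term is at most $\delta/2$ whenever
$$\Pr{}^{\mathrm B}(E)\le(\delta/2)^2\big(\delta/(2C_0)\big)^{C_0^3B^2}.$$
This gives the stated transfer level. ∎

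## C Proof for unmatched uncertainty

*Proof of Theorem 3.* Put $r=\nu+d/2$, so that $\Gamma_T=T^{d/(2r+d)}$.

(a) Divide $[0,1]^d$ into $\Lambda=L^d$ equal cubes. Fix a smooth function $\varphi$ supported in $(0,1)^d$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $\varphi_i$ be its copy on cube $i$, rescaled in the argument only. For $\sigma\in\{-1,1\}^\Lambda$, put
$$g_\sigma=\epsilon\sum_i\sigma_i\varphi_i,\qquad\epsilon=c_1L^{-r}.$$
The supports are disjoint, so $\|g_\sigma\|_{H^j}\le C_j\epsilon L^j$ for integers $j\ge0$. By interpolation, $\|g_\sigma\|_k\le B$ if $c_1$ is small enough.

Consider the statistics
$$S_i=\frac\Lambda T\sum_{t<T}\varphi_i(x_t)a_t.$$
The input $u_{t-1}$ is chosen before $x_t$ is drawn, and $\int\varphi_i=0$. Under $g^\star=g_\sigma$, each summand therefore has conditional mean $\epsilon\sigma_i/\Lambda$ given the past. Its second moment is at most $C/\Lambda$. Orthogonality of martingale differences gives
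$$\mathbb E(S_i-\epsilon\sigma_i)^2\le C\Lambda/T.$$

By Chebyshev's inequality, the sign of $S_i$ differs from $\sigma_i$ with probability at most $C\Lambda/(T\epsilon^2)$. Let $L$ be the largest integer for which this bound is at most $1/64$. Then $\Lambda\ge c\Gamma_T$, and $\Lambda\ge8$ for large $T$.

Let $E_\sigma$ be the set of trajectories for which fewer than $\Lambda/16$ of these signs differ from $\sigma$. By Markov's inequality, $E_\sigma$ has probability at least $3/4$ under $g_\sigma$, for every admissible input.

The Varshamov–Gilbert bound [25, Lemma 2.9] provides at least $2^{\Lambda/8}$ sign vectors with pairwise Hamming distance at least $\Lambda/8$. Their sets $E_\sigma$ are disjoint, so one of them satisfies $Q(E_\sigma)\le2^{-\Lambda/8}$.

(b) Since $r>d/2$, the RKHS ball restricted to $[0,1]^d$ has an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-d/r})$ elements [26, Section 3.3]. Take the uniform prior on this net, and let $g'$ be an element within $\epsilon$ of $g^\star$.

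The true trajectory is the trajectory of $g'$ driven by the noise $w_t+(g^\star-g')(x_t)$. This shift is predictable, and its total squared size in units of $\lambda$ is at most $T\epsilon^2/\lambda^2$. The prior gives $g'$ mass at least $\exp(-C\epsilon^{-d/r})$. Lemma 1 therefore yields
$$\Pr{}^\star(E)^2\le\exp\big(T\epsilon^2/\lambda^2+C\epsilon^{-d/r}\big)\Pr{}^{\mathrm B}(E).$$
The choice $\epsilon=T^{-r/(2r+d)}$ completes the proof. ∎
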